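# Robust Coresets Over Distributed Networks: Optimal Excess Loss for Regularized Convex Models at Polynomial Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices in a network often keep only a small part of their data, and a model trained on that part should still resist adversarial perturbations. Jiao et al. recently posed the choice of such a coreset as a trilevel program. This paper asks how good the best coreset is. Suppose that $N$ workers each keep $K$ equally weighted samples, and let $n=NK$. Assume that the robust losses are convex and $G$-Lipschitz in $d$ parameters and that the objective includes weight decay $\mu$. We prove, without smoothness, that some coreset has excess loss $O(G^2d\log(2n)/(\mu n^2))$ on the full data. The best earlier bound known to us is the random-sampling rate $O(G^2/(\mu n))$. When $n$ is at most polynomial in $d$ and the model ball has radius at least $G/\mu$, we determine the worst case up to constants:
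$$\Theta\!\left(\frac{G^2}{\mu}\min\left\{\frac1n,\ \frac{d\log(2d)}{n^2}\right\}\right).$$
The lower bound uses a loss that is affine in the model, and its logarithm disappears when the adversary is removed. We also show that, for $K\le d$, workers who do not communicate cannot beat the random-sampling rate in the worst case.

## I. Introduction

Storage and computation are limited at the edge of a network, so a node may have to summarize its data by a few samples, called a coreset. Bilevel selection methods judge a coreset by training a model on it and evaluating that model on all the data [2], [3]. Jiao et al. [1] extend this criterion to a network with an adversary. Each worker has its own budget, and both training and evaluation use worst-case input perturbations. They give a distributed algorithm for the resulting trilevel program and prove convergence to stationarity for a penalized objective.

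Stationarity does not tell us whether a given budget is large enough. For well-conditioned smooth losses, a coreset of size $n$ with balanced gradients has excess loss $O(d/n^2)$. A robust loss is a maximum over perturbations and is generally not smooth. The same argument then gives only $O(\sqrt d/n)$, which is worse than the $O(1/n)$ of random sampling. Our first question is therefore: *Can selection beat random sampling once the loss is made robust?*

For regularized convex models it can. This leads to a second question: *Exactly how much accuracy does the adversary cost at a given budget?*

Our results concern equally weighted coresets, convex Lipschitz robust losses, and objectives with weight decay. The lower bounds also require the norm constraint on the model to be inactive. In units of $G^2/\mu$, the contributions are as follows.

**1.** Every instance has a coreset that respects the local budgets and has excess loss $O(\min\{n,\ d\log(2n),\ d^{3/2}\}/n^2)$.

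**2.** On some instances, every coreset has excess loss $\Omega(\min\{n,\ d\log(2d)\}/n^2)$. The bounds match when $n\le\mathrm{poly}(d)$. For $d\log(2d)\le n\le \mathrm{poly}(d)$, robustness therefore costs a factor $\Theta(\log(2d))$ in the worst case, relative to well-conditioned smooth losses.

**3.** If the local budget $K$ is at most $d$, every rule without communication has worst-case excess loss $\Omega(1/n)$. This quantifies the argument in [1] that local selection misses global information.

To our knowledge, the first two results are new even for a single worker.

## II. Related Work

### A. Coreset Selection

Gradient matching bounds the training error in terms of the gradient approximation error [6], and it has been extended to adversarial training [7]. Karnin and Liberty [8] use discrepancy to obtain uniform error $O(\sqrt d/n)$ for certain analytic losses. Their result does not cover general robust losses. Hanneke et al. [9] study the best subset for a fixed learning rule. They show that $d+1$ freely weighted samples reproduce the minimizer of strictly convex losses, and they treat equal weights for scalar mean estimation.

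For equal weights and general nonsmooth losses with weight decay, the best bound we know comes from random sampling and stability [4], [5]. Table I compares the rates. Its two middle rows are standard consequences of the Shapley–Folkman–Starr theorem [10].

**Table I.** Excess loss for equally weighted coresets, in units of $G^2/\mu$.

| Approach | Nonsmooth losses | Excess loss |
|---|---|---|
| Random sampling [4], [5] | Yes | $O(1/n)$ |
| Gradient balancing with a Lipschitz bound | Yes | $O(\sqrt d/n)$ |
| Gradient balancing with $L$-smoothness | No | $O((1+L/\mu)d/n^2)$ |
| **This work**, for $n\le\mathrm{poly}(d)$ | Yes | $\Theta(\min\{n,d\log(2d)\}/n^2)$ |

### B. Vector Balancing and Generalization

Our selection distribution is a multi-choice version of the Ising model of Guo, Spielman and Zhang [11]. Their analysis uses an inequality of Lee, Oh and Seo [12] that rests on Lorentzian polynomials [13]. Inequality (4) and Lemma 1(a) below follow their argument. They also prove inequalities of type (5), which we derive by the Bochner method of [14].

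Carmon, Livni and Yehudayoff [15] analyze empirical minimizers by separating a linear term from a nonnegative Bregman remainder. Combining their covering argument with balancing leads to our $d^{3/2}$ term. To reach $d\log(2n)$, we use covering only for small remainders. We control large remainders by a stability argument for dependent samples, based on Lemma 2.

The lower bound builds on Feldman's code functions [16] and on the construction of Burla and Livni [17]. In the latter, a convex link function reads a random sample from a linear term and steers the model to a bad point, in dimension proportional to the sample size. Here every selection must fail, and there are $2^{\Theta(d\log d)}$ selections but only $e^{O(d)}$ well-separated unit codewords. We therefore reuse codewords and add a curved coordinate that separates selections sharing one.

## III. Balanced Robust Coreset Selection

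Sec. III-A derives the selection problem from the trilevel program. Sec. III-B defines the random coreset used for the upper bound.

### A. Problem Setup

Worker $i\in\{1,\dots,N\}$ holds a dataset $\mathcal D_i$ of $M_i\ge K$ samples. Models lie in the Euclidean ball $\mathcal W=\{w\in\mathbb R^d:\|w\|\le c_2\}$. We use one radius $c_1$ for the training and evaluation perturbations, as in the experiments of [1]. Both perturbation problems separate over samples. Solving them replaces the loss of sample $k$ by
$$f_k(w)=\max_{\|p\|_\infty\le c_1}\ell(w;x_k+p,y_k).$$

A coreset $S$ consists of $K$ samples from each worker, with repetition allowed. Put $n=NK$. For $\mu>0$, the evaluation objective and the trained model are
$$F(w)=\frac1N\sum_{i=1}^N\frac1{M_i}\sum_{k\in\mathcal D_i}f_k(w)+\frac\mu2\|w\|^2,\qquad
w_S=\arg\min_{w\in\mathcal W}\ \frac1n\sum_{k\in S}f_k(w)+\frac\mu2\|w\|^2. \tag{1}$$

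Compared with [1], we impose a hard budget with equal weights in place of continuous weights and a top-$K$ penalty. We also average each worker's evaluation loss and include weight decay, which makes the trained model unique.

### B. Selection Distribution

Suppose that the $f_k$ are convex and $G$-Lipschitz. The construction has three steps.

**① Slots.** If $K$ divides $M_i$, split $\mathcal D_i$ into $K$ equal blocks. Otherwise, take $K$ labelled copies of $\mathcal D_i$. This gives disjoint slots $\Omega_1,\dots,\Omega_n$, and each $S=(k_1,\dots,k_n)\in\prod_j\Omega_j$ is a coreset. Put $\theta_k=1/|\Omega_j|$ for $k\in\Omega_j$. Then $\sum_k\theta_k=n$, and the data term of $F$ is $\frac1n\sum_k\theta_kf_k$.

**② Centered subgradients.** Let $w^*$ minimize $F$ on $\mathcal W$. By first-order optimality, there are $g_k\in\partial f_k(w^*)$ such that
$$\xi=\mu w^*+\frac1n\sum_k\theta_kg_k\quad\text{satisfies}\quad\langle\xi,w-w^*\rangle\ge0\ \text{ on }\mathcal W. \tag{2}$$
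Let $\bar g_j$ be the average of $g_k$ over $\Omega_j$. Define $a_k=(g_k-\bar g_j)/(2G)$ for $k\in\Omega_j$, so that $\|a_k\|\le1$. The imbalance of $S$ is $V=\sum_ja_{k_j}$.

**③ Joint sampling.** For $0\le\beta\le1/4$ and positive numbers $h(k)$, draw $S$ from
$$\pi(S)\ \propto\ \prod_jh(k_j)\prod_{j<l}\bigl(1-\beta\langle a_{k_j},a_{k_l}\rangle\bigr). \tag{3}$$
We call $\pi$ *calibrated* if $\pi(k_j=k)=\theta_k$ for all $j$ and $k\in\Omega_j$. Sec. VI-A shows that such an $h$ always exists.

The construction uses $w^*$. We use it to prove existence and make no claim about its communication cost.

## IV. Theoretical Analyses

Logarithms are natural, $(x)_+=\max\{x,0\}$, and $c,C>0$ denote absolute constants.

**Definition 1 (Excess loss).** The excess loss of a coreset is $\mathcal E(S)=F(w_S)-F(w^*)$.

**Assumption 1 (Convex Lipschitz losses).** Every $f_k:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz.

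This holds whenever $\ell$ is convex and $G$-Lipschitz in $w$ at every perturbed input.

**Lemma 1 (Balance and Coverage).** *Let $\pi$ be calibrated, with $0<\beta\le1/4$.*

*(a) $\mathbb E\|V\|^2\le d/\beta$.*

*(b) For a finite family $\mathcal B$ of vectors $b=(b_k)$ with entries in $[0,1]$, put*
$$\Delta_{\mathcal B}(S)=\max_{b\in\mathcal B}\Bigl(\sum_k\theta_kb_k-3\sum_jb_{k_j}\Bigr)_+.$$
*Then $\mathbb E\Delta_{\mathcal B}\le3\log(1+|\mathcal B|)$.*

**Lemma 2 (Insertion Tolerance).** *Let $\pi$ be calibrated, with $\beta=1/(4\lceil\log(2n)\rceil)$. Write $S_{-j}$ for the choices outside slot $j$. For each $j$ and $k\in\Omega_j$, with probability at least $1-n^{-2}$,*
$$\pi(k_j=k\mid S_{-j})\ge e^{-4}\theta_k.$$

Thus the other choices rarely prevent a given sample from being selected, although the selection as a whole is balanced.

**Theorem 1 (Upper Bound).** *Under Assumption 1, for all $N,K,d$, some coreset satisfies*
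$$\mathcal E(S)\le\frac{CG^2}{\mu n^2}\min\{n,\ d\log(2n),\ d^{3/2}\}.$$
*If $K$ divides every $M_i$, it can be chosen without repetition.*

**Theorem 2 (Lower Bound).** *Let $c_1>0$ and $c_2\ge G/\mu$. For all $N,K,d$ and every positive multiple $M$ of $2K$, there is an instance with $M_i=M$ satisfying Assumption 1 on which every coreset has*
$$\mathcal E(S)\ge\frac{cG^2}{\mu n^2}\min\{n,\ d\log(2d)\}.$$
*The underlying loss $\ell$ is infinitely differentiable and affine in $w$.*

Consequently, if $c_1>0$, $c_2\ge G/\mu$ and $n\le(2d)^P$, then
$$\sup_{\text{instances}}\ \min_S\ \mathcal E(S)\ \asymp\ \frac{G^2}{\mu n^2}\min\{n,\ d\log(2d)\},$$
where the supremum is under Assumption 1 and the constants depend only on $P$.

Theorem 1 also gives a bound when evaluation omits weight decay. Removing that term from $F$ adds at most $\mu c_2^2/2$ to the excess. Training with $\mu=G\sqrt{d\log(2n)}/(c_2n)$ therefore gives excess $O(Gc_2\sqrt{d\log(2n)}/n)$ in the unpenalized robust loss.

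**Theorem 3 (Smooth Losses and Local Selection).** *Suppose that Assumption 1 holds and $c_2\ge G/\mu$.*

*(a) If every $f_k$ has an $L$-Lipschitz gradient, some coreset has*
$$\mathcal E(S)\le\frac{8(1+L/\mu)G^2}{\mu n^2}\min\{n,d\}.$$
*For some instance with linear $f_k$, every coreset has $\mathcal E(S)\ge G^2\min\{n,d\}/(8\mu n^2)$.*

*(b) Suppose that each worker selects using only its own data, its index and shared randomness. Then some instance with linear $f_k$ has*
$$\mathbb E\,\mathcal E(S)\ge\frac{G^2}{32\mu n^2}N\min\{K,d\}.$$

Part (a) is standard and is included for comparison. If the adversary is switched off in Theorem 2, part (a) applies to the same data with $L=0$. The logarithm in that instance is therefore caused by the perturbations. All proofs are in Sec. VI.

## V. Conclusion

For convex Lipschitz robust losses with weight decay, equally weighted coresets achieve excess loss of order $n^{-2}$ in every fixed dimension. At polynomial budgets $n\ge d\log(2d)$, and with an inactive norm constraint, the optimal dimension factor is $d\log(2d)$. For well-conditioned smooth losses it is $d$.

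When $n$ is superpolynomial in $d$, we only locate this factor between $d\log(2d)$ and $\min\{d\log(2n),d^{3/2}\}$. Theorem 2 does not cover freely weighted coresets with $K\ge2$. It also uses a rapidly varying feature map, so particular models may avoid the logarithm.

## VI. Appendix: Proofs of Theorems 1, 2 and 3

### A. Proofs of Lemmas 1 and 2

Write $v_k=\sqrt\beta\,a_k$. Inequalities (4) and (5) below hold for every positive $h$ and any number of slots.

**Calibration.** Let $Z(h)$ be the normalizing constant in (3). The function $\log Z(h)-\sum_k\theta_k\log h(k)$ is unchanged by rescaling $h$ within a slot. Normalize the largest entry in each slot to $1$. Then $Z$ is bounded away from zero, and the function tends to infinity if any entry tends to zero. It therefore has a minimizer. Its derivative in $\log h(k)$ is $\pi(k_j=k)-\theta_k$, so the minimizer is calibrated.

**A moment inequality.** We use the following result of [12], as stated in [11, Theorem 5]. Let $A$ be a symmetric, entrywise nonnegative matrix with at most one positive eigenvalue, and define
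$$\mathcal V(h_1,\dots,h_m)=\sum_{k_1,\dots,k_m}\prod_jh_j(k_j)\prod_{j<l}A(k_j,k_l).$$
For nonnegative vectors $h_1,\dots,h_m$,
$$\mathcal V(h_1,h_2,h_3,\dots)^2\ge\mathcal V(h_1,h_1,h_3,\dots)\,\mathcal V(h_2,h_2,h_3,\dots).$$

Add two indices carrying the vectors $0$ and $v$, where $\|v\|<1$. The matrix $A(k,k')=1-\langle v_k,v_{k'}\rangle$ is nonnegative. It is a rank-one matrix minus a Gram matrix, so it has at most one positive eigenvalue. Take $h_1,h_2$ to be the indicators of the new indices, and take the remaining vectors to be the restrictions of $h$ to the slots. With $\lambda_v(S)=\prod_j(1-\langle v,v_{k_j}\rangle)$, we obtain
$$(1-\|v\|^2)\,\mathbb E\lambda_v^2\le(\mathbb E\lambda_v)^2. \tag{4}$$

**Proof of Lemma 1(a).** Inequality (4) says that $\operatorname{Var}\lambda_v\le\|v\|^2\mathbb E\lambda_v^2$. Put $v=\varepsilon e$ for a unit vector $e$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives $\beta\operatorname{Var}\langle e,V\rangle\le1$. Calibration gives $\mathbb EV=0$. Summing over an orthonormal basis proves the claim. ∎

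**A variance inequality.** Let $\mathbb E_j$, $\operatorname{Var}_j$ and $\operatorname{Cov}_j$ be conditional on $S_{-j}$. We show that every function $\varphi$ of $S$ satisfies
$$\operatorname{Var}\varphi\le2\sum_j\mathbb E\operatorname{Var}_j\varphi. \tag{5}$$

For $k\in\Omega_j$, put $q_j(k)=h(k)\prod_{l\ne j}(1-\langle v_k,v_{k_l}\rangle)$, and let $Q_j=\sum_{k\in\Omega_j}q_j(k)$. The conditional law of $k_j$ is $q_j/Q_j$. For a function $\eta$, let $\nabla_{jk}\eta$ be its change when $k_j$ is replaced by $k$. Define
$$\mathcal L_j\eta=\sum_{k\in\Omega_j}q_j(k)\nabla_{jk}\eta=Q_j(\mathbb E_j\eta-\eta),\qquad T_j=\sum_{k\in\Omega_j}q_j(k)(\nabla_{jk}\eta)\,v_k.$$
For $j\ne l$,
$$\mathbb E\bigl[\mathcal L_j\eta\,\mathcal L_l\eta-\langle T_j,T_l\rangle\bigr]=\sum_{S,k,k'}\pi(S)q_j(k)q_l(k')(1-\langle v_k,v_{k'}\rangle)\,\nabla_{jk}\eta\,\nabla_{lk'}\eta.$$
The weight multiplying the two differences is positive. It is invariant under each of the exchanges $k_j\leftrightarrow k$ and $k_l\leftrightarrow k'$. Let $\eta_{00},\eta_{10},\eta_{01},\eta_{11}$ be the values of $\eta$ at the four resulting configurations. Averaging over the exchanges turns the product of differences into $\frac14(\eta_{00}-\eta_{10}-\eta_{01}+\eta_{11})^2$. The displayed quantity is therefore nonnegative.

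Moreover, $\mathbb E(\mathcal L_j\eta)^2=\mathbb E[Q_j^2\operatorname{Var}_j\eta]$, and Cauchy–Schwarz gives $\mathbb E\|T_j\|^2\le2\beta\,\mathbb E[Q_j^2\operatorname{Var}_j\eta]$. Hence $\mathcal L=\sum_j\mathcal L_j$ satisfies
$$\mathbb E(\mathcal L\eta)^2\ge\mathbb E\Bigl\|\sum_jT_j\Bigr\|^2+\sum_j\mathbb E\bigl[(\mathcal L_j\eta)^2-\|T_j\|^2\bigr]\ge\frac12\sum_j\mathbb E[Q_j^2\operatorname{Var}_j\eta].$$

The operator $\mathcal L$ generates an irreducible chain that is reversible for $\pi$. We can therefore solve $-\mathcal L\eta=\varphi-\mathbb E\varphi$. By Cauchy–Schwarz and the last display,
$$\operatorname{Var}\varphi=\sum_j\mathbb E[Q_j\operatorname{Cov}_j(\varphi,\eta)]\le\Bigl(\sum_j\mathbb E\operatorname{Var}_j\varphi\Bigr)^{1/2}(2\operatorname{Var}\varphi)^{1/2},$$
which proves (5).

**Proof of Lemma 1(b).** Fix $b$ and put $B=\sum_jb_{k_j}$. Tilting $\pi$ by $e^{-sB}$ changes only $h$, so (5) still applies. Let $m(s)$ be the mean of $B$ under the tilted law. Since $b_k^2\le b_k$, the variance of $B$ under that law is at most $2m(s)$. This variance equals $-m'(s)$, so $m(s)\ge m(0)e^{-2s}$ for $s\ge0$. Thus
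$$\log\mathbb Ee^{-B}=-\int_0^1m(s)\,ds\le-\frac{m(0)}3,\qquad m(0)=\sum_k\theta_kb_k.$$
Summing over $\mathcal B$ gives $\mathbb Ee^{\Delta_{\mathcal B}/3}\le1+|\mathcal B|$. Jensen's inequality finishes the proof. ∎

**Proof of Lemma 2.** Put $t=\lceil\log(2n)\rceil$ and $\beta'=-\log(1-\beta)\le1/(3t)$. Let $\nu$ be the distribution (3) with slot $j$ deleted. For $k\in\Omega_j$, define
$$X_k=\frac{\lambda_{v_k}(S_{-j})}{\mathbb E_\nu\lambda_{v_k}},\qquad Y=\sum_{k\in\Omega_j}\theta_kX_k.$$
Given $k_j=k$, the law of $S_{-j}$ has density $X_k$ relative to $\nu$. By calibration, its unconditional law has density $Y$, and $\pi(k_j=k\mid S_{-j})=\theta_kX_k/Y$.

For any integer $s$, tilting $\nu$ by $X_k^s$ changes only $h$. Applying (4) to the tilted law shows that the second differences of $s\mapsto\log\mathbb E_\nu X_k^s$ are at most $\beta'$. Subtracting $\beta's(s-1)/2$ gives a concave sequence that vanishes at $0$ and $1$. Hence
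$$\mathbb E_\nu X_k^s\le e^{\beta's(s-1)/2}\qquad(s\in\mathbb Z).$$
By Jensen's inequality, the same bound holds for $Y$ when $s\ge1$. The failure probability is therefore
$$\mathbb E_\nu\bigl[Y\,\mathbf 1\{Y>e^4X_k\}\bigr]\le e^{-4t}\,\mathbb E_\nu[Y^{t+1}X_k^{-t}]\le e^{-4t+\beta'(2t+1)^2/2}\le e^{-5t/2}\le n^{-2},$$
where the second inequality uses Cauchy–Schwarz. ∎

### B. Proof of Theorem 1

**Rescaling.** Put $\tau=2G/(\mu n)$ and $w=w^*+\tau z$. Define
$$r_k(z)=\frac{f_k(w)-f_k(w^*)-\langle g_k,w-w^*\rangle}{2G\tau},\qquad\psi(z)=\frac{\langle\xi,z\rangle}{\mu\tau}.$$
Each $r_k$ is convex, nonnegative and $1$-Lipschitz, with $r_k(0)=0$. The function $\langle a_k,z\rangle+r_k(z)$ is also $1$-Lipschitz, because its subgradients lie in $(\partial f_k(w)-\bar g_j)/(2G)$. By (2), $\psi\ge0$ on the feasible set.

Write $R_S=\sum_jr_{k_j}$ and $R=\sum_k\theta_kr_k$. After subtracting their values at $w^*$, the training and evaluation objectives in (1) equal $4G^2/(\mu n^2)$ times
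$$H_S(z)=\psi(z)+\tfrac12\|z\|^2+\langle V,z\rangle+R_S(z),\qquad H(z)=\psi(z)+\tfrac12\|z\|^2+R(z).$$
Let $z_S$ minimize $H_S$ on the feasible set. We must bound $H(z_S)$.

Strong convexity gives $0=H_S(0)\ge H_S(z_S)+\frac12\|z_S\|^2$. Therefore
$$\|z_S\|\le\|V\|\le n,\qquad\psi(z_S)+\tfrac12\|z_S\|^2+R_S(z_S)\le\tfrac12\|V\|^2. \tag{6}$$
It remains to bound $R(z_S)$. Split it as $R^{\rm small}+R^{\rm large}$, where
$$R^{\rm small}=\sum_k\theta_k\min\{r_k(z_S),2\},\qquad R^{\rm large}=\sum_k\theta_k(r_k(z_S)-2)_+.$$

**The bound $d\log(2n)$.** Use the distribution in Lemma 2. By Lemma 1(a), $\mathbb E\|V\|^2=O(d\log(2n))$.

For the small part, take a $(1/n)$-net of the ball of radius $n$ with at most $(3n^2)^d$ points. Let $\mathcal B$ consist of the vectors $b_k=\frac12\min\{r_k(z'),2\}$, with $z'$ in the net. Moving $z_S$ to a nearest net point changes each of the full and selected sums of $\min\{r_k,2\}$ by at most $1$. Hence
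$$R^{\rm small}\le3R_S(z_S)+2\Delta_{\mathcal B}+4,\qquad\mathbb E\Delta_{\mathcal B}=O(d\log(2n)). \tag{7}$$

For the large part, let $z_{-j}$ be the feasible minimizer after deleting the term $\langle a_{k_j},z\rangle+r_{k_j}(z)$ from $H_S$. It depends only on $S_{-j}$. The deleted term is $1$-Lipschitz, so adding the strong-convexity inequalities at the two minimizers gives $\|z_S-z_{-j}\|^2\le\|z_S-z_{-j}\|$. Thus $\|z_S-z_{-j}\|\le1$.

For $k\in\Omega_j$, put $\tilde r_k=(r_k(z_{-j})-1)_+$. This is a function of $S_{-j}$, and
$$(r_k(z_S)-2)_+\le\tilde r_k\le r_k(z_S)\le\|V\|.$$
Split according to the event in Lemma 2, and use Cauchy–Schwarz on its complement:
$$\theta_k\,\mathbb E\tilde r_k\le e^4\,\mathbb E\bigl[\mathbf 1\{k_j=k\}\,\tilde r_k\bigr]+\frac{\theta_k}n(\mathbb E\|V\|^2)^{1/2}.$$
Summing over all $k$ gives
$$\mathbb ER^{\rm large}\le e^4\,\mathbb ER_S(z_S)+(\mathbb E\|V\|^2)^{1/2}. \tag{8}$$
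Equations (6)–(8) yield $\mathbb EH(z_S)=O(d\log(2n))$.

**The bound $n$.** Take $\beta=0$, so that the choices are independent and $\mathbb E\|V\|^2\le n$. Each conditional selection probability equals $\theta_k$, and the argument for (8) gives $\mathbb ER^{\rm large}\le\mathbb ER_S(z_S)$. Also $R^{\rm small}\le2n$. Hence $\mathbb EH(z_S)=O(n)$.

**The bound $d^{3/2}$.** Take $\beta=1/4$, $\rho=4\sqrt d$ and $\delta_s=\rho2^{-s}$ for $s\ge1$. For $0\le r\le\rho$,
$$r\le\sum_s\delta_s\mathbf 1\{r>\delta_s\},\qquad\sum_s\delta_s\mathbf 1\{r>\delta_s/2\}\le4r.$$
Choose a $(\delta_s/4)$-net of the ball of radius $\rho$ with at most $e^{3sd}$ points. Let $\mathcal B_s$ consist of the vectors $b_k=\mathbf 1\{r_k(z')>3\delta_s/4\}$, with $z'$ in this net. If $\|z-z'\|\le\delta_s/4$, then
$$\mathbf 1\{r_k(z)>\delta_s\}\le b_k\le\mathbf 1\{r_k(z)>\delta_s/2\}.$$
Consequently,
$$R(z)\le12R_S(z)+\sum_s\delta_s\Delta_{\mathcal B_s}\qquad(\|z\|\le\rho).$$
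By Lemma 1, the last sum has expectation $O(d\rho)$, and $\Pr(\|V\|>\rho)\le1/4$. Markov's inequality gives an $S$ for which $\|V\|\le\rho$ and the sum is $O(d\rho)$. For this $S$, (6) gives $H(z_S)=O(d^{3/2})$.

Taking the best of the three coresets proves the bound. If $K$ divides every $M_i$, the slots are disjoint blocks of the original data, so there is no repetition. ∎

### C. Proof of Theorem 2

The auxiliary notation in this subsection is independent of that above.

**Step 1: From convex functions to data.** Let $\phi_0,\dots,\phi_m$, with $m\le n$, be maxima of finitely many affine functions whose slopes have norm at most $\Lambda$. Put $\tau=G/(\Lambda\mu n)$. A sample of *type* $s$ will have robust loss $(G\tau/\Lambda)\phi_s(w/\tau)$, which is convex and $G$-Lipschitz.

To realize these losses, give type $s$ the scalar feature $x=(2c_1+1)s$. The perturbation intervals of different types are disjoint. Choose a $C^\infty$ curve $x\mapsto(a(x),b(x))$ that, on the interval of type $s$, visits the coefficient vector of each affine piece of the desired loss and stays in their convex hull. Then $\ell(w;x)=\langle a(x),w\rangle+b(x)$ has exactly the desired robust losses.

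Assign each type $s\ge1$ to one worker, with at most $K$ such types per worker. That worker holds $M/(2K)$ samples of the type. All remaining samples have type $0$. A coreset determines a count vector in
$$\mathcal K=\{\kappa\in\mathbb Z_{\ge0}^m:\|\kappa\|_1\le n\}.$$
With $w=\tau z$, its training objective is $G^2/(\Lambda^2\mu n^2)$ times
$$H_\kappa(z)=\tfrac12\|z\|^2+n\phi_0(z)+\sum_{s=1}^m\kappa_s\bigl(\phi_s(z)-\phi_0(z)\bigr). \tag{9}$$
The scaled evaluation objective $H$ is (9) with every $\kappa_s=1/2$. All unconstrained minimizers have $\|w\|\le G/\mu$, so the ball constraint can be ignored.

As a first instance, take $m=\min\{n,d\}$, $\phi_0=0$ and $\phi_s(z)=-z_s$, so that $\Lambda=1$. The scaled excess is
$$\tfrac12\sum_{s=1}^m(\kappa_s-\tfrac12)^2\ge m/8. \tag{10}$$
This proves the theorem when $n<d$ or $d$ is bounded by an absolute constant.

From now on, let $d$ be sufficiently large and $n\ge d$. Put $D=\lfloor d/2\rfloor-1$, and let $m$ be the largest odd integer not exceeding $\min\{n,D\log D/40\}$. Then $m\ge D$ and $m\asymp\min\{n,d\log(2d)\}$. We use $2D+2$ coordinates of the model.

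**Step 2: Separated sums.** Call $\delta\in\mathbb Z^m$ *short* if $\|\delta\|^2\le D^{5/6}$. Such a vector has $\|\delta\|_1\le D^{5/6}$, so the number $J$ of short vectors is at most $(2m+1)^{D^{5/6}}=e^{o(D)}$.

There are vectors $g_s=(1,\gamma_s)\in\mathbb R^{D+1}$ of norm at most $3$ such that every nonzero integer vector $\delta$ with $\|\delta\|_1\le2m$ satisfies
$$\Bigl\|\sum_s\delta_sg_s\Bigr\|\ge\begin{cases}1/2&\text{if $\delta$ is short},\\ D^{1/3}&\text{otherwise}.\end{cases} \tag{11}$$
To see this, draw the $\gamma_s$ independently from $\mathcal N(0,I_D/D)$. Then $\sum_s\delta_s\gamma_s$ has the law of $\|\delta\|\gamma_1$. The chi-square Chernoff bounds give
$$\Pr(\|\gamma_1\|>2)\le e^{-D/2},\qquad\Pr(\|\gamma_1\|\le\varepsilon)\le(\varepsilon\sqrt e)^D\quad(0<\varepsilon<1).$$
There are at most $2^m\binom{3m}{m}\le16^m\le D^{0.07D}$ integer vectors with $\|\delta\|_1\le2m$. The total failure probability is thus at most
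$$me^{-D/2}+J(\sqrt e/2)^D+D^{0.07D}(\sqrt e\,D^{-1/12})^D=o(1).$$

For $\kappa\in\mathcal K$, define $u_\kappa=\sum_s(\kappa_s-\frac12)g_s$. Add an index $\circ$ with $u_\circ=0$, and put $\mathcal K^+=\mathcal K\cup\{\circ\}$. Call $\kappa\in\mathcal K$ *balanced* if $\|u_\kappa\|^2\le m$. The first coordinate of $u_\kappa$ is $\|\kappa\|_1-m/2$. A balanced $\kappa$ therefore has $\|\kappa\|_1\le3m/4$, and so has at least $m/4$ zero entries.

For balanced $\kappa$ and every other $\kappa'\in\mathcal K^+$,
$$\|u_\kappa-u_{\kappa'}\|\ge1/2. \tag{12}$$
If $\kappa'\in\mathcal K$ and $\|\kappa'\|_1\le m$, this follows from (11). In the remaining cases it follows from the first coordinate, using that $m$ is odd when $\kappa'=\circ$.

**Step 3: Target models.** Call two distinct balanced vectors *close* if their difference is short. Each is close to fewer than $J$ others. There are $e^{\Omega(D)}>J$ unit vectors in $\mathbb R^D$ with pairwise inner products at most $1/2$. By greedy coloring, we can assign a unit vector $e_\kappa$ to each balanced $\kappa$ so that $\langle e_\kappa,e_{\kappa'}\rangle\le1/2$ for close pairs. Put $e_\kappa=0$ for all other indices in $\mathcal K^+$.

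The function $\omega(u)=\sqrt{m+\|u\|^2}-\sqrt m$ is convex and $1$-Lipschitz. Define
$$\zeta_\kappa=\tfrac18\bigl(e_\kappa,\omega(u_\kappa)\bigr),\qquad z_\kappa=(u_\kappa,\zeta_\kappa).$$
Note that $z_\circ=0$. By (12), $\|e_\kappa-e_{\kappa'}\|\le4\|u_\kappa-u_{\kappa'}\|$ for all pairs. Hence
$$\|\zeta_\kappa-\zeta_{\kappa'}\|\le\|u_\kappa-u_{\kappa'}\|\qquad(\kappa,\kappa'\in\mathcal K^+). \tag{13}$$

To make $z_\kappa$ the trained model, we use the convex link function
$$\Psi(u,\zeta)=\max_{\kappa\in\mathcal K^+}\Bigl\{\langle u_\kappa,u\rangle-\langle\zeta_\kappa,\zeta\rangle-\tfrac12\|u_\kappa\|^2+\tfrac12\|\zeta_\kappa\|^2\Bigr\}.$$
At $z_\kappa$, the piece indexed by $\kappa$ exceeds the piece indexed by $\kappa'$ by
$$\tfrac12\|u_\kappa-u_{\kappa'}\|^2-\tfrac12\|\zeta_\kappa-\zeta_{\kappa'}\|^2,$$
which is nonnegative by (13). The piece indexed by $\circ$ is zero. Therefore
$$\Psi\ge0,\qquad\Psi(0)=0,\qquad(u_\kappa,-\zeta_\kappa)\in\partial\Psi(z_\kappa). \tag{14}$$

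**Step 4: Losses on omitted types.** Write $\zeta=(\zeta',\zeta'')\in\mathbb R^D\times\mathbb R$. For balanced $\kappa$, define the affine function
$$\sigma_\kappa(u,\zeta)=8\langle e_\kappa,\zeta'\rangle-\tfrac12-\bigl[8\zeta''-\omega(u_\kappa)-\langle\nabla\omega(u_\kappa),u-u_\kappa\rangle\bigr].$$
Its slope has norm at most $12$, and $\sigma_\kappa(z_\kappa)=1/2$. We claim that
$$\sigma_\kappa(z_{\kappa'})\le0\qquad(\kappa'\in\mathcal K^+,\ \kappa'\ne\kappa). \tag{15}$$

At $z_{\kappa'}$, the first term equals $\langle e_\kappa,e_{\kappa'}\rangle$. The bracket is a Bregman remainder of $\omega$, so it is nonnegative. This proves (15) when $e_{\kappa'}=0$ or the pair is close.

Otherwise, both indices are balanced and $\|u_\kappa-u_{\kappa'}\|\ge D^{1/3}$ by (11). On the ball $\|u\|^2\le m$, we have $\nabla^2\omega\succeq(8m)^{-1/2}I$. The bracket is then at least $D^{2/3}/(6\sqrt m)$, which exceeds $1/2$ for large $D$. Since the first term is at most $1$, (15) follows.

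For each type $s\ge1$, set
$$r_s(z)=\max\bigl(\{0\}\cup\{\sigma_\kappa(z):\kappa\text{ balanced},\ \kappa_s=0\}\bigr).$$
By (15), $r_s(0)=0$ and
$$r_s(z_\kappa)=\begin{cases}0&\text{if }\kappa_s\ge1,\\ 1/2&\text{if $\kappa$ is balanced and }\kappa_s=0.\end{cases} \tag{16}$$

**Step 5: The instance.** In Step 1, take
$$\phi_0=\frac1n\Bigl(\Psi+\Bigl\langle\sum_sg_s,u\Bigr\rangle\Bigr),\qquad\phi_s=\phi_0-2\langle g_s,u\rangle+r_s.$$
These are finite maxima of affine functions. Since $\|\zeta_\kappa\|\le\|u_\kappa\|\le9n/2$ and $\|\sum_sg_s\|\le3n$, we may take $\Lambda=30$. Equation (9) becomes
$$H_\kappa=\tfrac12\|z\|^2+\Psi-2\langle u_\kappa,u\rangle+\sum_s\kappa_sr_s,\qquad H=\tfrac12\|z\|^2+\Psi+\tfrac12\sum_sr_s.$$

If $\kappa_s\ge1$, the nonnegative function $r_s$ vanishes at $z_\kappa$, so $0\in\partial r_s(z_\kappa)$. Together with (14), this gives
$$0=(u_\kappa,\zeta_\kappa)+(u_\kappa,-\zeta_\kappa)-(2u_\kappa,0)\in\partial H_\kappa(z_\kappa).$$
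Thus $z_\kappa$ is the unique trained model. Also $\min H=H(0)=0$.

If $\kappa$ is not balanced, then $H(z_\kappa)\ge\frac12\|u_\kappa\|^2>m/2$. If it is balanced, it omits at least $m/4$ types, and (16) gives $H(z_\kappa)\ge m/16$. Every coreset therefore satisfies
$$\mathcal E(S)\ge\frac{G^2m}{16\cdot30^2\,\mu n^2},$$
which proves the theorem. ∎

### D. Proof of Theorem 3

**(a)** In the notation of Sec. VI-B, smoothness gives $r_k(z)\le L\|z\|^2/(2\mu n)$. By (6), $H(z_S)\le\frac12(1+L/\mu)\|V\|^2$. Taking the better of $\beta=0$ and $\beta=1/4$ gives a coreset with $\|V\|^2\le\min\{n,4d\}$. This proves the upper bound. The lower bound is (10).

**(b)** Put $m=\min\{K,d\}$, and use the types $\phi_0=0$ and $\phi_s(z)=-z_s$ with the scaling of Sec. VI-C. Each worker holds $2K$ samples. Let $\chi_1,\dots,\chi_N$ be independent fair bits. If $\chi_i=1$, worker $i$ holds one sample of each type $1,\dots,m$. All other samples have type $0$.

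Fix the randomness of the selection rule. Let $\kappa^{(i)}$ be the count vector that worker $i$ chooses when $\chi_i=1$. It does not depend on the other bits. Put $\delta_i=\kappa^{(i)}-\frac12\mathbf 1$, so that $\|\delta_i\|^2\ge m/4$. The scaled excess is $\frac12\|\sum_i\chi_i\delta_i\|^2$, and independence gives
$$\mathbb E_\chi\,\frac12\Bigl\|\sum_i\chi_i\delta_i\Bigr\|^2\ge\frac18\sum_i\|\delta_i\|^2\ge\frac{Nm}{32}.$$
Averaging over the randomness of the rule shows that some fixed $\chi$ gives the required instance. ∎
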